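# Sharp Query Bounds for Universally Valid Tests between Weakly Dependent Exponential Random Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel Stein test of Xu and Reinert computes a statistic from conditional edge probabilities of an exponential random graph model (ERGM) and calibrates it by simulation. We ask what can be achieved when these probabilities are the only access to the null model. A test observes one network on $n$ vertices, makes $B$ adaptive queries, and must keep level $\alpha$ for every ERGM on $n$ vertices. Suppose that the null and the alternative are fixed dense ERGMs under a Dobrushin condition, and that they differ in limiting edge density or in an effective two-star or triangle coefficient. We prove that the best possible power is
$$\min\{1,\alpha e^{B\lambda_n}\}+o(1),\qquad \lambda_n=|\mu|+\sigma\sqrt{2\log n/n},$$
with explicit $\mu$ and $\sigma$. If the limiting densities agree, then $\mu=0$, and $(1+o(1))\log(1/\alpha)\sqrt{n/(2\sigma^2\log n)}$ queries are necessary and sufficient for consistency. In this case a valid test that queries only at the observed network has asymptotic power at most $\alpha$, whatever kernel it uses. A single test, with finite-sample validity and no simulation from the null, attains the optimal power for all these pairs using three extra queries.

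## 1 INTRODUCTION

The normalising constant of an exponential random graph model (ERGM) is rarely available, but the probability of one edge given all the others is explicit. Xu and Reinert (2021) combine such conditional probabilities, through the Stein operator of Reinert and Ross (2019), into the graph kernel Stein statistic (gKSS), which assesses fit from one observed network. The statistic is cheap to compute. Its critical value comes from networks simulated under the null, and the Markov chains used for this can mix exponentially slowly (Bhamidi et al., 2011). Xu and Reinert close their paper by asking for a single-network test that avoids these simulations.

Later work treats implicit graph generators (Xu and Reinert, 2022), kernel choice (Weckbecker et al., 2022) and inhomogeneous random graphs (Fatima and Reinert, 2025), again with Monte Carlo tests; see Barbour et al. (2026) for a survey. Tests based on limit theorems are available for particular families (Bresler and Nagaraj, 2018; Fang et al., 2025). A separate line of work, started by Besag and Clifford (1989) and reviewed by Howes (2023), gives tests that are valid for every null after any number of Markov chain steps. Recent contributions include Dombowsky et al. (2026) and Barber and Ramdas (2026). We know of no result in either literature that bounds the power of all valid ERGM tests in terms of their access to the null.

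Here we give such a bound and a test that attains it. We count evaluations of conditional edge probabilities, and we require level $\alpha$ for every ERGM on $n$ vertices, a guarantee that Monte Carlo tests with exact simulation provide. Power is evaluated at fixed dense ERGMs satisfying the weak dependence assumption of Xu and Reinert. There are three findings.

1. If the two limiting edge densities differ, a bounded number of queries gives a consistent test, and we find the smallest such number.
2. If the densities agree but an effective two-star or triangle coefficient differs, the number needed is of order $\sqrt{n/\log n}$. We find the constant and the whole limiting power curve.
3. If the densities agree, the conditional probabilities at the observed network, even all $\binom n2$ of them, give no asymptotic power beyond $\alpha$. So no kernel and no calibration rule based on them can replace the simulation step while keeping both its validity and its power.

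The lower bound rests on a Poincaré inequality for the distance to functions with a Lipschitz logarithm. The test flips edges in one direction only, among the vertex pairs with extreme degree and codegree scores.

Section 2 recalls ERGMs and gKSS and defines the access model. Section 3 introduces the test statistic. Section 4 contains the procedure and the main results, and Section 5 gives examples. The proofs are in the Supplementary Material.

## 2 BACKGROUND

### 2.1 Exponential Random Graph Models

A graph on $[n]$ is a vector $x\in\{0,1\}^N$ indexed by the $N=\binom n2$ vertex pairs. Write $x^{(s,b)}$ for $x$ with coordinate $s$ set to $b$, and $\Delta_sf(x)=f(x^{(s,1)})-f(x^{(s,0)})$. For a graph $H$ with $v_H$ vertices, let $t_H(x)$ be the number of edge-preserving injections of $H$ into $x$, divided by $n(n-1)\cdots(n-v_H+3)$. The divisor is $1$ for a single edge.

**Definition 1.** An ERGM on $n$ vertices is a distribution
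$$q(x)\propto\exp\Big(\sum_{l=1}^k\beta_lt_{H_l}(x)\Big),\tag{1}$$
where $H_1$ is an edge and $H_2,\dots,H_k$ are connected graphs on at most $n$ vertices. The set of all such distributions is $\mathcal Q_n$. An ERGM is *fixed* if $k$, $\beta$ and the $H_l$ do not depend on $n$.

The class $\mathcal Q_n$ is that of Definition 1 in Xu and Reinert (2021). Let $e_l$, $\wedge_l$ and $\triangle_l$ be the numbers of edges, two-stars and triangles in $H_l$. Put
$$\Phi_q(a)=\sum_l\beta_le_la^{e_l-1},\qquad \varphi_q(a)=\tfrac12\big(1+\tanh\Phi_q(a)\big).$$
We use the following condition, from Reinert and Ross (2019) and Xu and Reinert (2021), for statements about power only.

**Assumption 1.** The ERGM is fixed, and $\gamma:=\frac12\sum_l|\beta_l|e_l(e_l-1)<1$.

Then $|\varphi_q'|\le\gamma$ on $[0,1]$, so $\varphi_q$ has a unique fixed point. It lies in $(0,1)$ and is the limiting edge density.

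For a positive distribution $q$ and $r\ne s$, let
$$J_{rs}=\max_x|\Delta_r\Delta_s\log q(x)|,\qquad \rho(q)=\max_s\tfrac14\sum_{r\ne s}(e^{J_{rs}}-1).$$
The quantity $\Delta_r\Delta_st_{H_l}$ lies between $0$ and the normalised number of injections whose edge image covers $r$ and $s$. This number is $O(1/n)$, and its sum over $r\ne s$ is at most $2e_l(e_l-1)$. Under Assumption 1, therefore,
$$J_{rs}=O(1/n),\qquad \sum_{r\ne s}J_{rs}\le4\gamma,\qquad\rho(q)\le\gamma+O(1/n).\tag{2}$$
The Dobrushin matrix has entries at most $J_{rs}/4$, so its row and column sums are at most $\gamma$. By Külske (2003, Theorem 1), or Chatterjee (2005, Theorem 4.3), there is $c=c(\gamma)>0$ such that for every function $F$ and every $u>0$,
$$\mathbb P_q(|F-\mathbb E_qF|\ge u)\le2\exp\Big(-\frac{cu^2}{\sum_s\|\Delta_sF\|_\infty^2}\Big).\tag{3}$$

### 2.2 The Graph Kernel Stein Statistic

Let $q_s(x)$ be the conditional probability under $q$ that $s$ is an edge, given the other coordinates of $x$. Then $\operatorname{logit}q_s=\Delta_s\log q$. Conditioning on the other coordinates gives the Stein identity
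$$\mathbb E_q[(X_s-q_s)F]=\mathbb E_q[q_s(1-q_s)\Delta_sF].\tag{4}$$
For a kernel $K$ with reproducing kernel Hilbert space $\mathcal H$,
$$\operatorname{gKSS}(q;x)=\Big\|\frac1N\sum_s(q_s(x)-x_s)\,\Delta_sK(x,\cdot)\Big\|_{\mathcal H}.$$
The re-sampled version averages over randomly chosen pairs. Both versions depend on $q$ only through the numbers $q_s(x)$ at the observed network.

### 2.3 Tests with Limited Access to the Null

A *query* $(y,s)$ returns $q_s(y)$. Its *endpoints* are the graphs $y^{(s,0)}$ and $y^{(s,1)}$.

**Definition 2.** An $(R,B)$-*test* receives the whole network $x$ and an independent random seed, makes queries adaptively, and decides whether to reject. Queries with both endpoints within Hamming distance $R$ of $x$ are free. At most $B$ other queries are allowed, at arbitrary graphs. The test is *valid* at level $\alpha\in(0,1)$ if, for every $q\in\mathcal Q_n$, it rejects with probability at most $\alpha$ when $q$ answers the queries and $X\sim q$.

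The *power* at $(q,p)$ is the rejection probability when $q$ answers the queries and $X\sim p$. Its supremum over valid $(R,B)$-tests is $\pi_n(R,B;q,p)$. The supremum includes tests designed for the particular pair $(q,p)$.

Taking $R=0$ counts every evaluation. A test that runs $B$ Glauber steps in total is a $(0,B)$-test. A test that computes both gKSS and its critical value from $x$ and the numbers $q_s(x)$ is a $(1,0)$-test.

## 3 A TEST STATISTIC from EDGE FLIPPING

Let $S$ be a set of $n$ vertex pairs, let $\zeta\in\{0,1\}$, and let $A$ be the number of $s\in S$ with $x_s=\zeta$. Choose $M$ of these $A$ pairs uniformly without replacement and flip them, obtaining $y$. Define
$$W=\frac{q(y)}{q(x)}\binom AM\Big/\binom{n-A+M}M,\tag{5}$$
with $W=0$ if $A<M$. Flipping the pairs one at a time writes $q(y)/q(x)$ as a product of $M$ conditional odds, so $W$ costs $M$ queries. Roughly speaking, each flip compares the observed odds on $S$ with the odds predicted by $q$.

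**Proposition 1.** Let $q$ be any positive distribution on $\{0,1\}^N$, and fix $V\subset[n]$. Suppose that $S$ consists of pairs inside $V$, and that $S$ and $\zeta$ are chosen without reading the edge indicators inside $V$. Then $\mathbb E_qW\le1$. Hence rejecting with probability $\min\{1,\alpha W\}$ gives a test of level $\alpha$.

The statistic is a Hastings (1970) ratio, and the identity behind Proposition 1 also underlies annealed importance sampling (Neal, 2001). The rejection rule is the randomised Markov inequality of Ramdas and Manole (2023). Our contribution here is the choice of $S$ and the proof that it is optimal.

## 4 GOODNESS-OF-FIT TEST with FEW QUERIES

### 4.1 Testing Procedure

Fix disjoint vertex sets $V_1,V_2$ of size $\lfloor n/\log n\rfloor$, and let $V_0$ contain the remaining vertices. The procedure uses $V_2$ and three pilot queries to learn how the data differ from the null. It then flips pairs inside $V_1$.

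---

**Algorithm 1: Edge flipping test**

*Input:* network $x$; query access to $q$; level $\alpha$; number of flips $M\le\sqrt n$. Put $\epsilon=n^{-1/4}$.

1. Let $\hat a$ be the edge density inside $V_0$. For each pair $s=\{i,j\}$ inside $V_1$ or inside $V_2$, compute
$$\hat U_s=n^{-1/2}\sum_{k\in V_0}\big(x_{ik}+x_{jk}-2\hat a,\ (x_{ik}-\hat a)(x_{jk}-\hat a)\big)\in\mathbb R^2.$$
2. For $c=1,2$, take the $n$ pairs inside $V_2$ with the largest $c$-th coordinate of $\hat U_s$. Let $u_c$ be the mean of that coordinate over these pairs, and $f_c$ the fraction of them that are edges. Put $\hat\theta^p_c=\sqrt n\,(\operatorname{logit}f_c-\operatorname{logit}\hat a)/u_c$.
3. Draw a Bernoulli graph $z^0$ with edge probability $\hat a$. Form $z^1$ from $z^0$ by setting each $z_{1k}$, $k\ge3$, to $1$ independently with probability $\epsilon$. Form $z^2$ from $z^0$ by overwriting each $z_{2k}$, $k\ge3$, with $z_{1k}$ independently with probability $\epsilon$. Query $\ell_c=\operatorname{logit}q_{\{1,2\}}(z^c)$ for $c=0,1,2$, and put
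$$\hat\mu=\operatorname{logit}\hat a-\ell_0,\qquad\hat\theta^q=\Big(\frac{\ell_1-\ell_0}{\epsilon(1-\hat a)},\ \frac{\ell_2-\ell_0}{\epsilon\hat a(1-\hat a)}\Big).$$
4. Let $S$ be the $n$ pairs inside $V_1$ with the largest values of $\langle\hat\theta^p-\hat\theta^q,\hat U_s\rangle$. Put $\zeta=0$ if $\hat\mu<-\epsilon$, and $\zeta=1$ otherwise.
5. Compute $W$ from (5).

*Output:* reject with probability $\min\{1,\alpha W\}$.

---

Ties are broken in a fixed order. If a quantity in Steps 1–4 is undefined, the test does not reject.

### 4.2 A Bound for All Valid Tests

For $\kappa\ge1$, let $\mathcal C_\kappa$ be the closed convex cone of functions $h\ge0$ on $\{0,1\}^N$ such that $h(x)\le\kappa h(y)$ whenever $x$ and $y$ differ in one coordinate. For any real function $h$ and a positive distribution $\nu$, define $\xi_s\ge0$ and $\mathcal E(h)$ by
$$\xi_s(x)^2=\big(h(x^{(s,1)})-\kappa h(x^{(s,0)})\big)_+^2+\big(h(x^{(s,0)})-\kappa h(x^{(s,1)})\big)_+^2,$$
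$$\mathcal E(h)=\sum_s\mathbb E_\nu\big[\nu_s(1-\nu_s)\,\xi_s^2\big].$$

**Proposition 2.** If $\kappa^2\rho(\nu)<1$, then every $h\ge0$ satisfies
$$\operatorname{dist}_{L^2(\nu)}(h,\mathcal C_\kappa)^2\le\frac{\mathcal E(h)}{1-\kappa^2\rho(\nu)}.$$

For $\kappa=1$ this is a Poincaré inequality for Glauber dynamics. The closest earlier result that we know is the directed Poincaré inequality of Fei and Ferreira Pinto (2025), which concerns monotone functions and the uniform measure and builds on Ferreira Pinto (2024). Like them, we examine cross terms on two-dimensional faces. The treatment of dependence is in the spirit of Boudou et al. (2006).

Let $\operatorname{cod}(x)$ be the smallest number of common neighbours of two vertices of $x$.

**Theorem 1.** Let $q\in\mathcal Q_n$, and let $p$ be any positive distribution invariant under vertex relabelling. Take $\mu\in\mathbb R$, $\lambda\ge0$ with $e^\lambda\rho(q)<1$, and an integer $m>B$. Put
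$$\delta^2=\frac1{4(1-e^\lambda\rho(q))}\sum_s\mathbb E_p\Big(\Big|\Delta_s\log\frac pq-\mu\Big|-\lambda\Big)_+^2.$$
Then
$$\pi_n(R,B;q,p)\le\Bigg(\sqrt{\frac{\alpha\,e^{(|\mu|+\lambda)(R+B)}}{1-B/m}}+\delta\Bigg)^2+\mathbb P_p\big(\operatorname{cod}(X)<m+R\big).$$

Score-based methods can be blind to the weights of separated components (Wenliang and Kanagawa, 2020). Theorem 1 uses a related effect: a test cannot tell that $q$ has been reweighted on a set unless one of its queries crosses the boundary of that set.

### 4.3 The Optimal Power

Let $q$ and $p$ satisfy Assumption 1, possibly with different graphs $H_l$. Let $a$ be the limiting edge density of $p$, and put $v=a(1-a)$. The *effective two-star and triangle coefficients* of $q$ at $a$ are
$$\theta^q=\Big(2\sum_l\beta_l\wedge_la^{e_l-2},\ \ 6\sum_l\beta_l\triangle_la^{e_l-3}\Big),$$
where terms with a zero count are omitted. Define $\theta^p$ in the same way, and set
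$$\mu=\operatorname{logit}a-2\Phi_q(a),\qquad\theta=\theta^p-\theta^q,\qquad\Gamma=\operatorname{diag}\Big(\frac{2v}{1-v\theta_1^p},\ v^2\Big),$$
$$\sigma^2=\theta^\top\Gamma\theta,\qquad\lambda_n=|\mu|+\sigma\sqrt{\frac{2\log n}n}.$$
Assumption 1 gives $|\theta^p_1|<2$, so $\Gamma$ is positive definite. Also, $\mu=0$ exactly when the two limiting densities agree.

**Theorem 2.** Fix $\alpha\in(0,1)$. Let $q$ and $p$ satisfy Assumption 1, with $(\mu,\sigma)\ne(0,0)$. For all sequences of nonnegative integers $R=R_n$ and $B=B_n$,
$$\pi_n(R,B;q,p)=\min\big\{1,\ \alpha\,e^{\lambda_n(R+B)}\big\}+o(1).$$

Thus unlimited queries in a ball of radius $R$ are asymptotically worth exactly $R$ well-chosen queries.

The constant in $\lambda_n$ has the following explanation when $\mu=0$. In expectation, $n^{2-b^2+o(1)}$ pairs have $|\Delta_s\log(p/q)|>b\lambda_n$. Pairs with $b$ between $1$ and $\sqrt2$ appear more informative, but their squared effects sum to $n^{1-b^2+o(1)}\to0$. Proposition 2 shows that they cannot be exploited. This is why the test uses the top $n$ pairs.

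**Theorem 3.** Algorithm 1 makes at most $M+3$ queries, and it has level $\alpha$ for every $n$ and every positive null distribution. For every $\alpha$ and every pair $(q,p)$ as in Theorem 2, and every sequence $M\le\sqrt n$, its power is $\min\{1,\alpha e^{\lambda_nM}\}+o(1)$.

**Corollary 1.** Fix $\alpha\in(0,1)$, and let $q$ and $p$ satisfy Assumption 1.

(i) Every valid $(1,0)$-test has power at most $\alpha e^{|\mu|}+o(1)$. If the limiting densities agree, the bound is $\alpha+o(1)$.

(ii) If $\mu=0<\sigma$, then valid $(0,B)$-tests with power tending to one exist if and only if
$$B\ge(1-o(1))\,\frac{\log(1/\alpha)}\sigma\sqrt{\frac n{2\log n}}.$$

## 5 EXAMPLES

**Different densities.** Let $q$ and $p$ be Bernoulli random graphs whose edge odds differ by a factor $2$, and let $\alpha=0.05$. Then $|\mu|=\log2$ and $\sigma=0$. The optimal limiting power is $0.8$ with four queries and $1$ with five. With all $N$ conditional probabilities at the observed network it is only $0.1$.

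**An ERGM against its Bernoulli approximation.** Let $q$ have edge, two-star and triangle statistics, scaled as in (1), with $0<|\beta_2|+3|\beta_3|<1$. Let $p$ be the Bernoulli graph with the same limiting density $a$. This is the kind of pair compared in Theorem 1 of Xu and Reinert (2021). Here $\mu=0$ and
$$\sigma^2=8v(\beta_2+3a\beta_3)^2+36v^2\beta_3^2>0.$$
No valid $(1,0)$-test has asymptotic power above $\alpha$, while Algorithm 1 is consistent with $O(\sqrt{n/\log n})$ queries. For comparison, a single Glauber sweep through one simulated network takes $\binom n2$ queries.

## 6 CONCLUSIONS AND DIRECTIONS FOR FURTHER WORK

Simulation from the null can be avoided without losing finite-sample validity. For the pairs in Theorem 2, the cost in conditional probabilities is now known to leading order.

The lower bound depends on both parts of Definition 2. It uses validity over all of $\mathcal Q_n$: the auxiliary nulls in the proof involve subgraphs on $n$ vertices and do not satisfy Assumption 1. A test that only has to be valid in a small known family may learn the parameters from a few queries. The bound also concerns conditional probabilities, and does not cover evaluations of an unnormalised density at distant graphs.

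When $\mu=\sigma=0$, our proof shows that $R+B=O(\sqrt{n/\log n})$ gives power at most $\alpha+o(1)$, but we do not determine the optimal power for larger budgets. Sparse models and levels $\alpha$ tending to zero also remain open. Our power results are asymptotic, and convergence may be slow because it relies on extreme values.

---

# Supplementary Material

## A Proofs and Additional Lemmas

### Proof of Proposition 1

Condition on the randomness used to choose $S$ and $\zeta$, and fix all edge indicators not inside $V$. This leaves a set $\Omega$ of graphs on which $S$ and $\zeta$ are constant. Write $x\to y$ if the flipping step can turn $x$ into $y$, so that $A(y)=A(x)-M$. Then
$$\sum_{x\in\Omega}q(x)\,\mathbb E[W\mid x]=\sum_{x\in\Omega}\ \sum_{y:\,x\to y}q(y)\Big/\binom{n-A(y)}M\le q(\Omega),$$
because each $y\in\Omega$ has exactly $\binom{n-A(y)}M$ predecessors. Summing over $\Omega$ gives $\mathbb E_qW\le1$, and hence $\mathbb E_q\min\{1,\alpha W\}\le\alpha$. ∎

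### Proof of Proposition 2

Write $x^s$ for $x$ with coordinate $s$ flipped, $v_s=\nu_s(1-\nu_s)$, $\rho=\rho(\nu)$ and $\rho_{rs}=(e^{J_{rs}}-1)/4$. Norms are those of $L^2(\nu)$. The functional $\mathcal E/2$ is continuously differentiable, and its $L^2(\nu)$-gradient is $\sum_sG_s$, where
$$G_s(x)=|x_s-\nu_s(x)|\,D_s(x),\qquad D_s(x)=\big(h(x)-\kappa h(x^s)\big)_+-\kappa\big(h(x^s)-\kappa h(x)\big)_+.$$
We first show that
$$\Big\|\sum_sG_s\Big\|^2\ge(1-\kappa^2\rho)\,\mathcal E(h)\qquad\text{for all }h\ge0.\tag{6}$$

*Diagonal terms.* For $h\ge0$, at most one of the two terms of $D_s$ is nonzero, so $\xi_s\le|D_s|\le\kappa\xi_s$. Since $\xi_s$ does not depend on $x_s$,
$$\|G_s\|^2\ge\mathbb E_\nu[v_s\xi_s^2]=:\varepsilon_s^2.$$

*Unweighted cross terms.* Fix $r\ne s$ and all other coordinates. On the resulting face, view $h$ as a $2\times2$ matrix $\mathbf h$ with rows indexed by $x_s$ and columns by $x_r$. Let $u,u'$ range over the vectors $(-\kappa,1)^\top$ and $(1,-\kappa)^\top$. With positive parts taken entrywise,
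$$D_s=\sum_uu\,(u^\top\mathbf h)_+,\qquad D_r=\sum_{u'}(\mathbf hu')_+\,u'^\top.$$
Therefore
$$\sum_{\text{corners}}D_sD_r=\sum_{u,u'}\big[u^\top(\mathbf hu')_+\big]\big[(u^\top\mathbf h)_+u'\big]\ge0.\tag{7}$$
Indeed, the positive part is increasing and positively homogeneous, so each bracket either vanishes or has the sign of $u^\top\mathbf hu'$.

*Weights.* Normalise $\nu$ to have mass one on the face. At a corner $x$, let $b_0,b_1,b_2,b_3$ be the masses of $x$, $x^s$, $x^r$ and the opposite corner. In the conditional expectation of $G_sG_r$, the product $D_sD_r(x)$ has weight
$$\omega(x)=\frac{b_0b_1b_2}{(b_0+b_1)(b_0+b_2)}.$$
The quantities
$$\Pi=(b_0+b_1)(b_0+b_2)(b_1+b_3)(b_2+b_3),\qquad\bar\omega=b_0b_1b_2b_3/\Pi$$
are the same at all four corners. As the masses sum to one, $(b_1+b_3)(b_2+b_3)=b_3+b_1b_2-b_0b_3$. Hence
$$\omega(x)-\bar\omega=b_0b_1b_2(b_1b_2-b_0b_3)/\Pi.$$
Now use $\sqrt{v_sv_r}=b_0\sqrt{b_1b_2}/((b_0+b_1)(b_0+b_2))$ and $(b_1+b_3)(b_2+b_3)\ge4b_3\sqrt{b_1b_2}$. These give
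$$\frac{|\omega(x)-\bar\omega|}{b_0\sqrt{v_sv_r}}=\frac{\sqrt{b_1b_2}\,|b_1b_2-b_0b_3|}{b_0(b_1+b_3)(b_2+b_3)}\le\frac14\Big|\frac{b_1b_2}{b_0b_3}-1\Big|\le\rho_{rs}.$$
By (7), the part with constant weight $\bar\omega$ is nonnegative. Averaging over faces and applying the Cauchy–Schwarz inequality yields
$$\mathbb E_\nu[G_sG_r]\ge-\kappa^2\rho_{rs}\,\mathbb E_\nu[\sqrt{v_sv_r}\,\xi_s\xi_r]\ge-\kappa^2\rho_{rs}\varepsilon_s\varepsilon_r.$$
The matrix $(\rho_{rs})$ is symmetric with row sums at most $\rho$, and $\sum_s\varepsilon_s^2=\mathcal E(h)$. This proves (6).

*Distance to the cone.* Let $0<\eta<\sqrt{1-\kappa^2\rho}$, and let $f$ minimise $\sqrt{\mathcal E(f)}+\eta\|f-h\|$ over all real functions. Replacing $f$ by $f_+$ increases neither term, so we may take $f\ge0$. If $\mathcal E(f)>0$, then by (6) the gradient of $\sqrt{\mathcal E}$ at $f$ has norm greater than $\eta$, which contradicts minimality. Thus $f\in\mathcal C_\kappa$. Comparing with the value at $h$ gives $\eta\|f-h\|\le\sqrt{\mathcal E(h)}$. Now let $\eta$ increase to $\sqrt{1-\kappa^2\rho}$. ∎

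### Proof of Theorem 1

Throughout, "invariant" means invariant under vertex relabelling. Fix a valid $(R,B)$-test. Let $\psi(x)$ be its rejection probability at $x$ when $q$ answers the queries, multiplied by $\mathbf 1\{\operatorname{cod}(x)\ge m+R\}$.

*Step 1: auxiliary nulls.* Let $\mathcal A$ be an invariant set of connected graphs on $[n]$. Identifying graphs with their edge sets, we have
$$\mathbf 1_{\mathcal A}(x)=\sum_{G\in\mathcal A}\ \sum_{H\supseteq G}(-1)^{|H|-|G|}\prod_{s\in H}x_s.$$
Only connected spanning graphs $H$ occur, and isomorphic graphs have the same total coefficient. The sum of the monomials in an isomorphism class is a multiple of $t_H$. Hence the distribution proportional to $q\,e^{K\mathbf 1_{\mathcal A}}$ belongs to $\mathcal Q_n$ for every real $K$.

Say that $\mathcal A$ *cuts* a query if it contains exactly one endpoint. The reweighted model and $q$ give the same answer to every uncut query. So if the run of the test with answers from $q$ has no cut query, the run with answers from the reweighted model is identical. Applying validity and letting $K\to\infty$ gives
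$$\mathbb P_q\big(X\in\mathcal A,\ \text{the test rejects, no query is cut by }\mathcal A\big)\le\alpha\,q(\mathcal A).\tag{8}$$
Here and below, $q$ answers the queries.

*Step 2: Lipschitz reweightings.* Let $g$ be invariant with $|\Delta_sg|\le\Lambda$ for all $s$. We claim that
$$(1-B/m)\,\mathbb E_q[\psi e^g]\le\alpha\,e^{\Lambda(R+B)}\,\mathbb E_qe^g.\tag{9}$$
Apply (8) to $\mathcal A=\{g>u,\ \operatorname{cod}>j\}$, for $u\in\mathbb R$ and $j\in\{0,\dots,m-1\}$. These sets contain only connected graphs. Multiply by $e^u$, integrate over $u$, and average over $j$. The right side becomes at most $\alpha\,\mathbb E_qe^g$.

For the left side, fix the seed and a graph $x$ with $\operatorname{cod}(x)\ge m+R$ at which the test rejects. The list of queries is then fixed. One flip changes $\operatorname{cod}$ by at most one. So for $u<g(x)-\Lambda R$, the whole ball of radius $R$ about $x$ lies in $\mathcal A$, and no free query is cut.

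Each other query is cut by $\{g>u\}$ only for $u$ in an interval of length at most $\Lambda$, and by $\{\operatorname{cod}>j\}$ for at most one $j$. A query cut by neither set is not cut by their intersection. After removing a set of length at most $\Lambda B$ from $(-\infty,g(x)-\Lambda R)$, the integral of $e^u$ is still at least $e^{g(x)-\Lambda(R+B)}$. This proves (9).

*Step 3: projection.* Let $\nu(x)\propto q(x)e^{\mu\sum_sx_s}$, so that $\rho(\nu)=\rho(q)$. Put $h=\sqrt{p/\nu}$ and $\kappa=e^{\lambda/2}$. Then $\|h\|=1$ in $L^2(\nu)$.

Suppose $h(x)>\kappa h(x^s)$, and put $u=|\Delta_s\log(p/q)(x)-\mu|$. Then
$$\xi_s(x)=h(x)\big(1-e^{-(u-\lambda)/2}\big)\le h(x)(u-\lambda)/2.$$
The pair $\{x,x^s\}$ has weight $\nu(x)\nu(x^s)/(\nu(x)+\nu(x^s))\le\nu(x)$ in $\mathcal E(h)$, so it contributes at most $p(x)(u-\lambda)^2/4$. By Proposition 2, the projection $h_*$ of $h$ onto $\mathcal C_\kappa$ satisfies $\|h-h_*\|\le\delta$.

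As a projection onto a convex cone, $h_*$ has norm at most one, and by uniqueness it is invariant. If $h_*=0$, then $\delta\ge1$ and the theorem is trivial. Otherwise $h_*>0$ everywhere. The function $g=\log(h_*^2\nu/q)$ then has $|\Delta_sg|\le|\mu|+\lambda$ and $\mathbb E_qe^g\le1$. Finally,
$$\sqrt{\mathbb E_p\psi}=\|\sqrt\psi\,h\|\le\|\sqrt\psi\,h_*\|+\delta=\sqrt{\mathbb E_q[\psi e^g]}+\delta.$$
The power is at most $\mathbb E_p\psi+\mathbb P_p(\operatorname{cod}(X)<m+R)$, so (9) completes the proof. ∎

### Additional Lemmas

For a graph $x$ and $a\in[0,1]$, let $Y$ be the symmetric matrix with zero diagonal and off-diagonal entries $x_{ij}-a$. Write $\|Y\|$ for its operator norm. For $s=\{i,j\}$ put
$$d_i=\frac1n\sum_kY_{ik},\qquad T_{ij}=\frac1n\sum_kY_{ik}Y_{jk},\qquad U_s=\sqrt n\,(d_i+d_j,\ T_{ij}).$$
Expansions of conditional log-odds in local two-star and triangle counts appear in Fang et al. (2025) and Winstein (2026). We need the following deterministic form.

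**Lemma 1.** For a fixed ERGM $q$, uniformly in $x$, $a$ and $s=\{i,j\}$,
$$\Delta_s\log q(x)=2\Phi_q(a)+\frac{\langle\theta^q,U_s\rangle}{\sqrt n}+O\Big(d_i^2+d_j^2+T_{ij}^2+\frac{1+\|Y\|}n\Big),$$
where $\theta^q$ is evaluated at $a$.

*Proof.* Up to $O(1/n)$, $\Delta_st_{H_l}(x)$ is a sum of $2e_l$ averages, one for each oriented edge of $H_l$. In each, the ends of that edge (the roots) are sent to $i$ and $j$, and the other vertices are sent independently and uniformly to $[n]$. The quantity averaged is the product of the entries of $a+Y$ over the other $e_l-1$ edges. Expand this product.

Suppose a term has a $Y$-factor between two non-root vertices. Fix the images of all other vertices. The remaining average has the form $n^{-2}f^\top Yf'$ with $\|f\|_\infty,\|f'\|_\infty\le1$, so its absolute value is at most $\|Y\|/n$.

Every other term factorises over the non-root vertices, with each factor equal to $1$, $d_i$, $d_j$ or $T_{ij}$. The constant terms sum to $2e_la^{e_l-1}$. The coefficient of each of $d_i$ and $d_j$ is $2\wedge_la^{e_l-2}$, and that of $T_{ij}$ is $6\triangle_la^{e_l-3}$. Products of two or more nontrivial factors are covered by the error term. ∎

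From now on $X\sim p$, where $p$ satisfies Assumption 1, and $a$ is the fixed point of $\varphi_p$. Thus $2\Phi_p(a)=\operatorname{logit}a$. Let $\mathcal G=\mathcal G_K$ be the event that
$$\|Y\|\le K\sqrt n\qquad\text{and}\qquad|d_i|,\ |T_{ij}|\le K\sqrt{\log n/n}\quad\text{for all }i\ne j.$$

**Lemma 2.** We have $\mathbb E|U_s|=O(1)$ and $\mathbb Ee^{\langle z,U_s\rangle}\le Ce^{C|z|^2}$ for all $z\in\mathbb R^2$. For every $L>0$ there is $K$ such that $\mathbb P(\mathcal G_K^c)\le n^{-L}$ for all large $n$.

*Proof.* Let $\bar a=\mathbb EX_s$, and let $\bar Y$ be the matrix centred at $\bar a$. For a unit vector $u$, the variable $u^\top\bar Yu$ has mean zero, and its squared differences sum to at most $2$. By (3) and a $1/4$-net of the sphere of size at most $9^n$,
$$\mathbb P(\|\bar Y\|>t)\le2\cdot9^ne^{-c't^2}$$
for a constant $c'>0$. In particular $\mathbb E\|\bar Y\|^4=O(n^2)$. For any deterministic centring, relabelling invariance gives
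$$\mathbb Ed_i^2\le\frac{\mathbb E\|Y\|^2}{n^2},\qquad\mathbb ET_{ij}^2\le\frac{\mathbb E\operatorname{tr}Y^4}{n^3(n-1)}\le\frac{\mathbb E\|Y\|^4}{n^2(n-1)}.\tag{10}$$
Lemma 1 at $\bar a$ therefore yields $\bar a=\mathbb Ep_s(X)=\varphi_p(\bar a)+O(n^{-1/2})$. Since $\varphi_p$ is a contraction, $\bar a-a=O(n^{-1/2})$, and so $\|Y-\bar Y\|=O(\sqrt n)$.

Now (10) shows that $\sqrt n\,d_i$ and $\sqrt n\,T_{ij}$ have bounded second moments. Their sums of squared differences are also bounded, so (3) gives uniform sub-Gaussian tails. These tails and a union bound prove the lemma. ∎

On $\mathcal G$, Lemma 1 gives, for any fixed ERGM $q$ and uniformly in $s$,
$$\Delta_s\log q(X)=2\Phi_q(a)+\frac{\langle\theta^q,U_s\rangle+O(1)}{\sqrt n},\qquad|U_s|=O(\sqrt{\log n}).\tag{11}$$
For $w\in\mathbb R^2\setminus\{0\}$, write $\sigma_w^2=w^\top\Gamma w$.

**Lemma 3.** For fixed $w\ne0$ and $b>0$,
$$\mathbb P\big(\langle w,U_s\rangle\ge(b+o(1))\,\sigma_w\sqrt{2\log n}\big)=n^{-b^2+o(1)}.$$

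*Proof.* We use the Stein identity to differentiate the moment generating function, in the manner of Chatterjee (2005). Let $s=\{i,j\}$ and $|z|=O(\sqrt{\log n})$. Put $F=e^{\langle z,U_s\rangle}$, and let $\mathbb E_z$ denote expectation under the law tilted by $F$.

By Lemma 2 and Jensen's inequality, $\mathbb EF^2/(\mathbb EF)^2$ is at most polynomial in $n$. By Cauchy–Schwarz we can thus choose $K$ so that $\mathbb P_z(\mathcal G^c)\le1/n$. The integrands under $\mathbb E_z$ below are $O(\sqrt n)$, so they need only be estimated on $\mathcal G$.

For $k\notin\{i,j\}$,
$$\Delta_{\{i,k\}}F=F\cdot\Big(\frac{z_1+z_2Y_{jk}}{\sqrt n}+O\Big(\frac{\log n}n\Big)\Big).$$
Take either $c_k=1$ for all such $k$, or $c_k=Y_{jk}$ for all such $k$. Applying (4) to $c_kF$ and summing gives
$$\mathbb E_z\Big[\frac1{\sqrt n}\sum_kc_k(X_{ik}-p_{ik})\Big]=\mathbb E_z\Big[\frac1n\sum_kp_{ik}(1-p_{ik})\,c_k(z_1+z_2Y_{jk})\Big]+o(1).\tag{12}$$
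On $\mathcal G$, both $p_{ik}-a$ and $d_j$ are $O(\sqrt{\log n/n})$. Also $Y_{jk}^2=v+(1-2a)Y_{jk}$. So the right side of (12) is $vz_1+o(1)$ in the first case and $v^2z_2+o(1)$ in the second.

For the left side, (11) gives
$$p_{ik}-a=v\theta_1^p(d_i+d_k)+v\theta_2^pT_{ik}+O(n^{-1/2}).$$
Moreover, $\sum_k|d_k|\le\|Y\|$ and $\sum_k|T_{ik}|\le\|Y\|^2/\sqrt n$, and both bounds are $O(\sqrt n)$ on $\mathcal G$. Therefore
$$\frac1{\sqrt n}\sum_kc_k(p_{ik}-a)=v\theta_1^p\sqrt n\,d_i\cdot\frac1n\sum_kc_k+O(1).$$
The two cases of (12) now read
$$(1-v\theta_1^p)\,\mathbb E_z[\sqrt n\,d_i]=vz_1+O(1),\qquad\mathbb E_z[\sqrt n\,T_{ij}]=v^2z_2+O(1).$$
The first equation also holds for $j$. Thus $\nabla_z\log\mathbb EF=\Gamma z+O(1)$, uniformly on the range considered. Integrating along a ray gives, for each real $t$,
$$\frac1{\log n}\log\mathbb E\exp\big(t\sqrt{\log n}\,\langle w,U_s\rangle\big)\longrightarrow\frac{t^2\sigma_w^2}2.$$
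By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $\langle w,U_s\rangle/\sqrt{\log n}$ satisfies a large deviation principle with speed $\log n$ and rate function $u\mapsto u^2/(2\sigma_w^2)$. The lemma follows. ∎

**Lemma 4.** Fix $w\ne0$ and a set $V$ of $\lfloor n/\log n\rfloor$ vertices. Let $S$ consist of the $n$ pairs inside $V$ with the largest scores $u_s$, where $\max_{s\subset V}|u_s-\langle w,U_s\rangle|=o_{\mathbb P}(\sqrt{\log n})$. Then
$$\frac1n\sum_{s\in S}\Big|\frac{U_s}{\sqrt{2\log n}}-\frac{\Gamma w}{\sigma_w}\Big|\longrightarrow0\quad\text{in probability}.$$

*Proof.* Take $0<b<1$ and $\tau=b\sigma_w\sqrt{2\log n}$, and put
$$Z=\sum_{s\subset V}\min\{1,(\langle w,U_s\rangle-\tau)_+\}.$$
By Lemma 3, $\mathbb EZ=n^{2-b^2+o(1)}$. Let $N_i$ count the pairs $s\subset V$ that contain $i$ and have $\langle w,U_s\rangle\ge\tau-1$. Flipping $\{i,k\}$ changes $U_s$ only if $s$ meets $\{i,k\}$, and then by $O(n^{-1/2})$. Hence $|\Delta_{\{i,k\}}Z|\le C(N_i+N_k)/\sqrt n$. Proposition 2 with $\kappa=1$, together with (2), gives
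$$\operatorname{Var}Z\le C\,\mathbb E\sum_iN_i^2\le Cn\,\mathbb E\sum_iN_i=n^{3-b^2+o(1)}=o\big((\mathbb EZ)^2\big).$$
So with probability tending to one, more than $n$ pairs inside $V$ have $\langle w,U_s\rangle>\tau$. Write $z_s=U_s/\sqrt{2\log n}$. Since $b<1$ was arbitrary,
$$\min_{s\in S}\langle w,z_s\rangle\ge\sigma_w-o_{\mathbb P}(1).\tag{13}$$
On the other hand, for fixed $w'\ne0$ and $\varepsilon>0$, Lemma 3 and Markov's inequality give
$$\#\{s:\langle w',z_s\rangle>(1+\varepsilon)\sigma_{w'}\}=o_{\mathbb P}(n).\tag{14}$$

The inequalities $\langle w',z\rangle\le\sigma_{w'}$, taken over all $w'$, define the ellipse $z^\top\Gamma^{-1}z\le1$. Its only point with $\langle w,z\rangle\ge\sigma_w$ is $\Gamma w/\sigma_w$. On $\mathcal G$, all the $z_s$ lie in a fixed compact ball.

Fix $\eta>0$. By compactness, there are $\varepsilon>0$ and finitely many vectors $w'$ with the following property. Any $z$ in that ball with $\langle w,z\rangle\ge(1-\varepsilon)\sigma_w$, and with $\langle w',z\rangle\le(1+\varepsilon)\sigma_{w'}$ for these $w'$, lies within $\eta$ of $\Gamma w/\sigma_w$. By (13) and (14), this applies to all but $o_{\mathbb P}(n)$ of the points $z_s$, $s\in S$. The remaining points are bounded on $\mathcal G$, and the lemma follows. ∎

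Write $\bar U_S$ for the average of $U_s$ over a set $S$ of pairs.

**Lemma 5.** Let $V$ be a fixed vertex set, and let $S$ be a set of $n$ pairs inside $V$, chosen without reading the edge indicators inside $V$. Let $f_S$ be the fraction of pairs in $S$ that are edges. Then
$$\operatorname{logit}f_S=\operatorname{logit}a+\frac{\langle\theta^p,\bar U_S\rangle+O_{\mathbb P}(1)}{\sqrt n}.$$

*Proof.* For distinct pairs $r,s$ inside $V$, the indicator $I_{rs}=\mathbf 1\{r,s\in S\}$ does not depend on $X_s$. By (4),
$$\big|\mathbb E[(X_s-p_s)(X_r-p_r)I_{rs}]\big|=\big|\mathbb E[p_s(1-p_s)(\Delta_sp_r)I_{rs}]\big|\le\tfrac1{16}J_{rs}\,\mathbb EI_{rs}.$$
Together with (2), this gives $\mathbb E\big(\sum_{s\in S}(X_s-p_s)\big)^2\le n/2$. Thus $f_S=n^{-1}\sum_{s\in S}p_s+O_{\mathbb P}(n^{-1/2})$. Now apply (11) to $p$, and linearise the logistic function and its inverse. On $\mathcal G$ the quadratic errors are $O_{\mathbb P}(\log n/n)$. ∎

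### Proof of Theorem 3

Steps 1–4 make three queries and do not read the indicators inside $V_1$. Step 5 makes at most $M$ queries. Validity follows from Proposition 1. For the power, let $X\sim p$.

*Step 1: scores.* On $\mathcal G$ we have $|\hat a-a|\le\|Y\|/(|V_0|-1)=O(n^{-1/2})$. Replacing $\hat a$ by $a$ therefore changes $\hat U_s$ by $O(1)$. The part of $U_s$ coming from $k\in V_1\cup V_2$ has mean $O(1)$, by relabelling invariance and Lemma 2. Its squared differences sum to $O(1/\log n)$. By (3) and a union bound,
$$\max_s|\hat U_s-U_s|=O_{\mathbb P}(1),\tag{15}$$
where the maximum is over pairs inside $V_1$ or inside $V_2$.

*Step 2: coefficients of $p$.* Let $S_c$ be the set selected in Step 2 of the algorithm. Apply Lemma 4 with $w$ the $c$-th unit vector. Since $\Gamma$ is diagonal, the $c$-th coordinate of $\bar U_{S_c}$ is $(1+o_{\mathbb P}(1))\sqrt{2\Gamma_{cc}\log n}$, and the other coordinate is $o_{\mathbb P}(\sqrt{\log n})$. Lemma 5 and (15) now give $\hat\theta^p\to\theta^p$ in probability.

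*Step 3: coefficients of $q$.* Condition on $\hat a$, and centre the graphs $z^0,z^1,z^2$ at $\hat a$. For $z^0$, the net argument of Lemma 2 gives $\|Y\|=O_{\mathbb P}(\sqrt n)$. The same holds for $z^1$ and $z^2$, since changing one row and column changes the norm by at most $2\sqrt n$. By independence over $k$, the vector $(d_1,d_2,T_{12})$ is within $O_{\mathbb P}(n^{-1/2})$ of
$$(0,0,0),\qquad(\epsilon(1-\hat a),0,0),\qquad(0,0,\epsilon\hat a(1-\hat a))$$
in the three cases. Lemma 1 and $\epsilon^2=n^{-1/2}$ give
$$\hat\mu=\mu+O_{\mathbb P}(n^{-1/2}),\qquad\hat\theta^q=\theta^q+O_{\mathbb P}(n^{-1/4}).$$
In particular, with probability tending to one, all steps are defined and $\zeta=\mathbf 1\{\mu\ge0\}$.

*Step 4: the statistic.* If $M=0$ then $W=1$, and the claim is clear. Let $M\ge1$, and let $S'\subset S$ be the set of flipped pairs. By Lemma 5, $f_S\to a$ in probability.

Suppose $\zeta=1$. Then the binomial ratio in (5) has logarithm $M\operatorname{logit}f_S+O_{\mathbb P}(M^2/n)$. By (2),
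$$\log\frac{q(y)}{q(X)}=-\sum_{s\in S'}\Delta_s\log q(X)+O(M^2/n).$$
For $\zeta=0$ both main terms change sign. Since $M\le\sqrt n$, Lemma 5 and (11) yield
$$\frac{\log W}M=(2\zeta-1)\Big(\mu+\frac{\langle\theta^p,\bar U_S\rangle-\langle\theta^q,\bar U_{S'}\rangle}{\sqrt n}\Big)+O_{\mathbb P}(n^{-1/2}).\tag{16}$$

If $\mu\ne0$, the right side is $|\mu|+o_{\mathbb P}(1)$, because $\max_s|U_s|=O_{\mathbb P}(\sqrt{\log n})$.

If $\mu=0$, then $\theta\ne0$. By (15) and Steps 2 and 3, Lemma 4 applies to $S$ with $w=\theta$. Given $X$ and $S$, each element of $S'$ is uniform on a subset of $S$ of size $(a+o_{\mathbb P}(1))n$. So Markov's inequality transfers the conclusion of Lemma 4 from $S$ to $S'$. Both $\bar U_S$ and $\bar U_{S'}$ therefore equal $\sqrt{2\log n}\,(\Gamma\theta/\sigma+o_{\mathbb P}(1))$. Since $\langle\theta,\Gamma\theta/\sigma\rangle=\sigma$, the right side of (16) is $(\sigma+o_{\mathbb P}(1))\sqrt{2\log n/n}$.

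In both cases $\log W=M\lambda_n(1+o_{\mathbb P}(1))$. Passing to subsequences along which $M\lambda_n$ converges in $[0,\infty]$, bounded convergence gives
$$\mathbb E\min\{1,\alpha W\}=\min\{1,\alpha e^{M\lambda_n}\}+o(1).\qquad∎$$

### Proof of Theorem 2 and Corollary 1

*Attainment.* A test designed for $(q,p)$ needs no pilot queries. In Algorithm 1, omit Steps 2 and 3, rank the pairs by $\langle\theta,\hat U_s\rangle$, and put $\zeta=\mathbf 1\{\mu\ge0\}$. Here $\theta$ and $\mu$ are constants built into the test, so Proposition 1 still gives validity for every null.

Take $M=\min\{R+B,\lfloor\sqrt n\rfloor\}$. The first $R$ queries along the flipping path are free, so this is an $(R,B)$-test. Step 4 above shows that its power is $\min\{1,\alpha e^{M\lambda_n}\}+o(1)$. This is the required value, since $\lambda_n\sqrt n\to\infty$.

*The bound.* We show that, for any $q$ and $p$ satisfying Assumption 1,
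$$\pi_n(R,B;q,p)\le\min\{1,\alpha e^{\lambda_n(R+B)}\}+o(1)\quad\text{if }R+B=O\big(\sqrt{n/\log n}\big).\tag{17}$$
The case $\mu=\sigma=0$ is allowed here. Fix $\varepsilon>0$, and apply Theorem 1 with
$$\lambda=(\sigma+\varepsilon)\sqrt{2\log n/n},\qquad m=\lfloor a^2n/4\rfloor.$$
By (2), $1-e^\lambda\rho(q)$ is bounded away from zero for large $n$, and $B/m\to0$. Vertices $i$ and $j$ have $n(a^2+ad_i+ad_j+T_{ij})+O(1)$ common neighbours. Hence $\operatorname{cod}(X)\ge m+R$ on $\mathcal G$ for large $n$.

Choose $K$ so that $\mathbb P(\mathcal G^c)\le n^{-3}$. The differences $\Delta_s\log(p/q)$ are uniformly bounded, so $\mathcal G^c$ contributes $O(1/n)$ to $\delta^2$. On $\mathcal G$, (11) gives
$$\Delta_s\log(p/q)-\mu=\big(\langle\theta,U_s\rangle+O(1)\big)/\sqrt n.$$
Therefore
$$\delta^2\le Cn^2\cdot\frac{\log n}n\cdot\mathbb P\big(|\langle\theta,U_s\rangle|\ge(\sigma+\varepsilon/2)\sqrt{2\log n}\big)+O(1/n).$$
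If $\sigma=0$, the probability vanishes. Otherwise Lemma 3 bounds it by $n^{-b^2+o(1)}$ with $b=1+\varepsilon/(2\sigma)>1$. In either case $\delta\to0$. Finally,
$$(|\mu|+\lambda)(R+B)\le\lambda_n(R+B)+C\varepsilon,$$
with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ proves (17).

For Theorem 2, pass to a subsequence along which $\lambda_n(R+B)$ converges in $[0,\infty]$. If the limit is infinite, the upper bound on the power is trivial. If it is finite, then $(\mu,\sigma)\ne(0,0)$ forces $R+B=O(\sqrt{n/\log n})$, and (17) applies.

Corollary 1(i) is (17) with $(R,B)=(1,0)$. Corollary 1(ii) is Theorem 2 with $R=0$. ∎
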